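# Smooth augmented Lagrangian methods for matrix inequalities with a frozen penalty parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth augmented Lagrangians for semidefinite programs usually shift the constraint by a multiple of the identity. We shift it by a multiple of the multiplier estimate, which extends to matrices the second scalar model analyzed by Noll and Thevenet. For a class of operator monotone barriers we prove that the penalty parameter need not tend to zero.

On convex programs with a Slater point and a nonempty bounded solution set, the exact method approaches the primal and dual solution sets for every fixed penalty, without averaging. The dual gap is $\mathcal O(1/k)$, and it decreases linearly if a strictly complementary pair exists. If in addition the program is linear and satisfies a decoupling condition, the gap decreases quadratically. This covers the semidefinite relaxations of max-cut and of orthogonal synchronization when they are tight and strictly complementary.

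On nonconvex programs we obtain local linear convergence for small fixed penalties under Robinson's constraint qualification, second-order sufficiency at every multiplier, and linear regularity of the multiplier set. Strict complementarity and nondegeneracy are not required. In examples, the classical augmented Lagrangian method is linear where the new method is quadratic, and sublinear where the new method is linear.

## 1. Introduction

This paper concerns the program

$$\begin{aligned}\text{minimize}\quad & f(x),\quad x\in\mathbb R^n\\ \text{subject to}\quad & G(x)\preceq 0,\end{aligned}\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb S$ are of class $C^2$, and $\mathbb S$ is the space of symmetric matrices with a given block diagonal pattern. Scalar inequalities correspond to blocks of size one. The Lagrangian is $L(x,\Lambda)=f(x)+\langle\Lambda,G(x)\rangle$, where $\langle X,Y\rangle=\operatorname{tr}(X^TY)$.

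Given a penalty parameter $p>0$, the classical augmented Lagrangian method performs the step

$$x^+\in\operatorname*{argmin}_x\ f(x)+\tfrac p2\big\|[\Lambda+G(x)/p]_+\big\|^2,\qquad \Lambda^+=[\Lambda+G(x^+)/p]_+,\tag{2}$$

where $[\cdot]_+$ is the projection onto the positive semidefinite cone. Its theory is well developed. On convex programs $p$ may be kept fixed [20], and linear rates are known under strict complementarity [8]. For nonconvex programs, local linear convergence has been obtained under successively weaker hypotheses [23,13,25,12]. The superlinear rates in these works require $p\to0$.

The objective in (2) is not of class $C^2$, and evaluating it takes a spectral decomposition. This has motivated the smooth model

$$F_1(x,p,\Lambda)=f(x)+p\,\big\langle\Lambda,\phi(G(x)/p)\big\rangle,\tag{3}$$

in which a scalar function $\phi$ acts on the eigenvalues [17]. With $\phi(t)=t/(1-t)$, only the inverse of $pI-G(x)$ is needed. This is the basis of PENNON [14] and of later codes [11].

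Much less is known about smooth methods. To our knowledge, the convergence theorems for (3) which keep $p$ away from zero are local, and assume strict complementarity and nondegeneracy [18,22]. The matrix exponential method of multipliers and related Bregman methods converge globally on convex programs, but their general primal guarantees concern averaged iterates [9,15].

For scalar inequalities $g_i(x)\le0$, Noll and Thevenet [19] compare (3) with the model

$$f(x)+p\sum_i\lambda_i^2\,\phi\Big(\frac{g_i(x)}{p\lambda_i}\Big).\tag{4}$$

Near a nondegenerate solution they show that $p$ is frozen for both models, and that (4) drives the inactive multipliers to zero superlinearly. Scaling by the multiplier goes back to [24,3,7]. Global results for (4) appear in [3,1,21], and quadratic rates for linear programs in [24,1].

We are not aware of a matrix version of (4). Here we introduce one, and prove the following for the barriers $\phi$ of Section 2.4.

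- On convex programs with a Slater point and a nonempty bounded solution set, every fixed $p$ works, with explicit bounds for the unaveraged iterates (Theorem 1). The rate is linear if the multiplier set is linearly regular, for instance if some multiplier is strictly complementary (Theorem 2).
- If such a program is also linear and satisfies a decoupling condition, the dual gap converges quadratically for every fixed $p$ (Theorem 3). Neither (2) nor (3) has this property.
- At a local minimum of a nonconvex program, Robinson's condition, second-order sufficiency at all multipliers and linear regularity give local linear convergence, and $p$ is frozen (Theorem 4). The initial multiplier is arbitrary, provided the initial $p$ is small enough.

The quadratic rate comes from Lemma 1. Near a solution, the Euclidean distance from a multiplier estimate to the optimal face of the semidefinite cone may be as large as the square root of the dual gap. In the norm which governs the new method, that distance is bounded by a multiple of the gap itself, as it would be for a polyhedral cone.

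Section 2 presents the model, the algorithm and the hypotheses. Convex programs are treated in Section 3 and nonconvex programs in Section 4, where we also examine the conditioning of the subproblems. Section 5 compares the three methods on examples.

## 2. Preparation

### 2.1. A smooth augmented Lagrangian for matrix inequalities

The main examples of generating functions $\phi:(-\infty,1)\to\mathbb R$ are

$$\phi(t)=\frac{t}{1-t}\qquad\text{and}\qquad\phi(t)=-\log(1-t).\tag{5}$$

For $\Lambda\succ0$ in $\mathbb S$ and $p>0$ we define

$$F(x,p,\Lambda)=f(x)+p\operatorname{tr}\big[\Lambda^2\phi(T)\big],\qquad T=p^{-1}\Lambda^{-1/2}G(x)\Lambda^{-1/2},\tag{6}$$

if $G(x)\prec p\Lambda$, and $F=+\infty$ otherwise. For diagonal matrices this is (4). In general the penalty term pairs $\Lambda$ with the operator perspective of $\phi$ in the sense of [10], evaluated at $(G(x),p\Lambda)$.

Let $D\phi(T)$ be the derivative of the matrix function $\phi$. The first-order multiplier update is

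$$\Lambda^+=\Lambda^{-1/2}\,D\phi(T)[\Lambda^2]\,\Lambda^{-1/2}.\tag{7}$$

Since $D\phi(T)$ is self-adjoint, we have

$$F_x(x,p,\Lambda)=L_x(x,\Lambda^+).\tag{8}$$

For the first function in (5), the reciprocal barrier, the square roots cancel:

$$\begin{aligned}F(x,p,\Lambda)&=f(x)+p^2\operatorname{tr}\big[\Lambda^3(p\Lambda-G(x))^{-1}\big]-p\operatorname{tr}\Lambda^2,\\ \Lambda^+&=p^2(p\Lambda-G(x))^{-1}\Lambda^3(p\Lambda-G(x))^{-1}.\end{aligned}\tag{9}$$

Up to a constant, these are the formulas of PENNON with the shift $pI$ replaced by $p\Lambda$ and the weight $\Lambda$ replaced by $\Lambda^3$.

Progress is measured by

$$\sigma(x,p,\Lambda)=\big(\operatorname{tr}[\Lambda^2\chi(T)]\big)^{1/2},\qquad\chi(t)=\min\{t^2,1\}.$$

The penalty is controlled by the usual test, as in [19].

**Augmented Lagrangian Algorithm**

1. Choose $0<\tau<1$, $c>1$, $p_0>0$ and $\Lambda_0\succ0$. Put $k=0$.
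2. Compute a minimizer $x_{k+1}$ of $F(\cdot,p_k,\Lambda_k)$.
3. Obtain $\Lambda_{k+1}$ from (7) at $(x_{k+1},p_k,\Lambda_k)$. Put $\sigma_k=\sigma(x_{k+1},p_k,\Lambda_k)$ and
$$p_{k+1}=\begin{cases}p_k&\text{if }k=0\text{ or }\sigma_k\le\tau\sigma_{k-1},\\ p_k/c&\text{otherwise.}\end{cases}$$
4. Increase $k$ and return to step 2.

We say that the penalty is *frozen* if $p_k$ is eventually constant. A sufficient condition is that, for some constant $C$,

$$\sigma_{k+1}\le C\sqrt{p_k}\,\sigma_k\quad\text{for all }k.\tag{10}$$

Indeed, infinitely many reductions would give $p_k\to0$, and by (10) the test would then succeed from some index on.

### 2.2. Notation

Matrices carry the Frobenius norm $\|\cdot\|$, and $\mathbb S_+$ is the positive semidefinite cone in $\mathbb S$. At a local minimum $x^*$ we write $f^*=f(x^*)$ and $A=-G(x^*)\succeq0$. We let $P$ be the orthogonal projector onto $\ker A$, and $Q=I-P$. The pseudoinverse of $A$ is $A^\dagger$, and $\gamma$ is the smallest positive eigenvalue of $A$, with $\gamma=1$ if $A=0$. The normal cone and the multiplier set are

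$$\mathcal N=\{W\in\mathbb S_+:W=PWP\},\qquad\mathcal M=\{U\in\mathcal N:L_x(x^*,U)=0\}.$$

A multiplier $U$ is *strictly complementary* if $U+A\succ0$.

### 2.3. A norm attached to the multiplier

**Definition 1.** *For $\Lambda\succ0$ and symmetric $H$, let*

$$\|H\|_\Lambda=\max\big\{\langle H,\Lambda^{1/2}S\Lambda^{1/2}\rangle:\ S=S^T,\ \|\Lambda S\|\le1\big\},$$

*and put $\rho(\Lambda)=\min_{U\in\mathcal M}\|U-\Lambda\|_\Lambda$.*

**Lemma 1.** *Let $\Lambda\succ0$.*

*(a) For symmetric $S$ we have $\|\Lambda^{1/2}S\Lambda^{1/2}\|\le\|\Lambda S\|$. Hence $\|H\|_\Lambda\le\|H\|$.*

*(b) For every orthogonal projector $P$, with $Q=I-P$,*

$$\|\Lambda-P\Lambda P\|_\Lambda\le3\,\|Q\Lambda Q\|.\tag{11}$$

*Proof.* By Cauchy–Schwarz, $\|\Lambda^{1/2}S\Lambda^{1/2}\|^2=\operatorname{tr}(\Lambda S\Lambda S)\le\|\Lambda S\|^2$. This gives (a).

For (b), write $\Lambda-P\Lambda P=Q\Lambda+\Lambda Q-Q\Lambda Q$. If $\|\Lambda S\|\le1$, then

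$$\langle Q\Lambda+\Lambda Q,\Lambda^{1/2}S\Lambda^{1/2}\rangle=2\operatorname{tr}\big[(\Lambda^{1/2}Q\Lambda^{1/2})(\Lambda S)\big]\le2\|\Lambda^{1/2}Q\Lambda^{1/2}\|=2\|Q\Lambda Q\|.$$

The remaining term $Q\Lambda Q$ is estimated by (a). □

**Remark.** No estimate like (11) holds in the Frobenius norm, because the block $P\Lambda Q$ may have size $\|Q\Lambda Q\|^{1/2}$.

### 2.4. Hypotheses

Throughout, $\phi$ satisfies the following axioms.

- $(\phi_1)$ $\phi$ is operator monotone on $(-\infty,1)$, $\phi''>0$, and $\phi(t)\to+\infty$ as $t\uparrow1$.
- $(\phi_2)$ $\phi(0)=0$ and $\phi'(0)=1$.
- $(\phi_3)$ $t\phi'(t)$ is bounded as $t\to-\infty$.

They hold for both functions in (5), and for $((1-t)^{-\alpha}-1)/\alpha$ with $0<\alpha\le1$. We use the constants

$$\kappa=\sup_{t<0}|t|\phi'(t),\qquad a=\inf_{t<1,\ t\ne0}\frac{|\phi'(t)-1|}{\min\{|t|,1\}},\qquad K=\frac{4\kappa+2a}{a^2}.$$

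Here $a>0$ because $\phi''(0)>0$ and $\phi'$ is strictly increasing. The reciprocal barrier has $\kappa=1/4$ and $a=3/4$.

**Remark.** We need three facts from Löwner's theory [5, Ch. V]. The function $\phi$ is analytic. It is operator convex, by [5, Theorem V.2.5] applied to $s\mapsto\phi(b)-\phi(b-s)$ for $b<1$. In an eigenbasis of $T$ with eigenvalues $t_j$, the map $D\phi(T)$ is the entrywise product with a positive semidefinite matrix whose diagonal entries are $\phi'(t_j)>0$.

Consequently $\Lambda^+\succ0$. Moreover, $F(\cdot,p,\Lambda)$ is lower semicontinuous and of class $C^2$ on its open domain. It is convex if $f$ and $G$ are convex, and $F\le f$ at feasible points.

In Section 3 we assume:

- $(C)$ $f$ is convex and $G$ is convex with respect to $\preceq$. There are $\bar x$ and $\mu>0$ with $G(\bar x)\preceq-\mu I$. The solution set of (1) is nonempty and bounded.

The following conditions refer to a local minimum $x^*$.

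- $(H_1)$ Robinson's constraint qualification: $G(x^*)+G'(x^*)\bar d\prec0$ for some $\bar d$.
- $(H_2)$ Second-order sufficiency at every multiplier: if $U\in\mathcal M$, $d\ne0$, $Z=G'(x^*)d$, $f'(x^*)d=0$ and $PZP\preceq0$, then
$$d^TL_{xx}(x^*,U)d+2\langle U,ZA^\dagger Z\rangle>0.$$
- $(H_3)$ Linear regularity: there is $C_0$ with $\operatorname{dist}(W,\mathcal M)\le C_0\|L_x(x^*,W)\|$ for all $W\in\mathcal N$.

Under $(H_1)$ the set $\mathcal M$ is nonempty and compact, and $(H_2)$ then makes $x^*$ a strict local minimum [6, Section 5.3]. Condition $(C)$ implies $(H_1)$.

**Remark.** Given $(H_1)$, condition $(H_3)$ holds in each of the following cases.

1. Some multiplier is strictly complementary. The affine space $\{L_x(x^*,\cdot)=0\}$ then meets the relative interior of $\mathcal N$, so the estimate holds on bounded sets [2, Corollary 3]. It extends to all $W$ by moving $W$ toward its projection onto $\mathcal M$.
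2. The strict Robinson condition holds. In dual form, it says that $\ker G'(x^*)^*$ meets the tangent cone to $\mathcal N$ at a multiplier only in $0$.
3. All blocks have size one. This is Hoffman's bound.

For $W\in\mathbb S_+$ we have $PWP\in\mathcal N$ and $\|W-PWP\|\le2\|QW\|$. Thus $(H_3)$ provides a constant $C_0'$ with

$$\operatorname{dist}(W,\mathcal M)\le C_0'\big(\|QW\|+\|L_x(x^*,W)\|\big)\qquad\text{for all }W\in\mathbb S_+.\tag{12}$$

## 3. Convergence for convex programs

### 3.1. First steps

Our first result describes one update and does not use convexity. Although $G(x)$ and $\Lambda$ do not commute, all the quantities we need become scalar in an eigenbasis of $T$. A similar reduction is used for measured relative entropies in [4].

For $\nu\ge1$ put $\chi_\nu(t)=\min\{t^2,|t|,\nu\}$ and $\sigma_{(\nu)}^2=\operatorname{tr}[\Lambda^2\chi_\nu(T)]$. Then

$$\sigma_{(1)}=\sigma\le\|\Lambda\|,\qquad\sigma\le\sigma_{(\nu)}\le\sqrt\nu\,\sigma.$$

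Only $\nu=1$ is needed before Section 4.

**Lemma 2.** *Let $\Lambda\succ0$, $p>0$, $\nu\ge1$ and $G=G(x)\prec p\Lambda$. Define $\Lambda^+$ by (7).*

*(a) There is $B\in\mathbb S_+$ with $\|G+B\|\le\sqrt\nu\,p\,\sigma_{(\nu)}$ and $\langle B,\Lambda^+\rangle\le\kappa p\,\sigma_{(\nu)}^2/\nu$.*

*(b) $\langle G,\Lambda^+-\Lambda\rangle\ge ap\,\sigma^2$.*

*(c) For every $U\in\mathbb S_+$,*

$$\langle G,U-\Lambda^+\rangle\le K\nu p\,\|U-\Lambda\|_\Lambda^2-\tfrac a2\,p\,\sigma_{(\nu)}^2.$$

*(d) With $w=p\|\Lambda\|^2$,*

$$F(x,p,\Lambda)\ge f(x)-w-\kappa w\log\big(1+|\langle G,\Lambda\rangle|/w\big).$$

*Proof.* 1) Write $T=\sum_jt_jy_jy_j^T$ with an orthonormal basis $(y_j)$. Put $v_j=\Lambda^{1/2}y_j$ and $\omega_j=y_j^T\Lambda^2y_j>0$. By (7) and the description of $D\phi(T)$,

$$G=p\sum_jt_jv_jv_j^T,\qquad v_j^T\Lambda v_j=\omega_j,\qquad v_j^T\Lambda^+v_j=\omega_j\phi'(t_j).\tag{13}$$

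Also $\sigma_{(\nu)}^2=\sum_j\omega_j\chi_\nu(t_j)$ and $\sum_j\omega_j=\|\Lambda\|^2$.

For $S=\sum_js_jy_jy_j^T$ we have $\Lambda^{1/2}S\Lambda^{1/2}=\sum_js_jv_jv_j^T$ and $\|\Lambda S\|^2=\sum_j\omega_js_j^2$. It follows that

$$\Big\|\sum_js_jv_jv_j^T\Big\|^2\le\sum_j\omega_js_j^2,\qquad\sum_j\frac{(v_j^THv_j)^2}{\omega_j}\le\|H\|_\Lambda^2.\tag{14}$$

The first inequality is Lemma 1(a). The second follows from Definition 1 on taking $s_j=v_j^THv_j/\omega_j$.

2) Let $B=p\sum_{t_j<-\nu}|t_j|v_jv_j^T$. It is a function of $T$ multiplied on both sides by $\Lambda^{1/2}$, so it lies in $\mathbb S_+$. For $-\nu\le t<1$ we have $t^2\le\nu\chi_\nu(t)$, and (14) gives the bound on $\|G+B\|$. For $t<-\nu$ we have $|t|\phi'(t)\le\kappa=\kappa\chi_\nu(t)/\nu$, and (13) gives the bound on $\langle B,\Lambda^+\rangle$. This proves (a).

Statement (b) follows from (13) and $t(\phi'(t)-1)\ge a\chi(t)$.

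3) We claim that for $t<1$ and $u\ge0$,

$$t\,(u-\phi'(t))\le K\nu(u-1)^2-\tfrac a2\chi_\nu(t).\tag{15}$$

If $t\ge-1$, the left side is at most

$$|t||u-1|-at^2\le\frac{(u-1)^2}{2a}-\frac a2t^2,$$

which suffices. Now let $t<-1$, so that $\phi'(t)\le1-a$. For $u\ge1-a/2$ the left side is at most $-a|t|/2$. For $u<1-a/2$ it is at most $\kappa$, while the right side is at least $K\nu a^2/4-a\nu/2=\kappa\nu$. This proves (15).

Put $u_j=v_j^TUv_j/\omega_j\ge0$. By (13) and (14),

$$\langle G,U-\Lambda^+\rangle=p\sum_j\omega_jt_j(u_j-\phi'(t_j)),\qquad\sum_j\omega_j(u_j-1)^2\le\|U-\Lambda\|_\Lambda^2.$$

Summing (15) with the weights $p\omega_j$ gives (c).

4) Jensen's inequality yields $F-f=p\sum_j\omega_j\phi(t_j)\ge w\,\phi(\langle G,\Lambda\rangle/w)$. We have $\phi(t)\ge t$ everywhere and $\phi'(t)\le\kappa/|t|$ for $t<0$. Hence $\phi(t)\ge-1-\kappa\log(1+|t|)$, and (d) follows. □

For the rest of this section assume $(C)$. Let $\psi(\Lambda)=\inf_xL(x,\Lambda)$, and define the *dual gap*

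$$e(\Lambda)=f^*-\psi(\Lambda)\in[0,+\infty],\qquad\Lambda\in\mathbb S_+.$$

This function is convex and lower semicontinuous. By strong duality its zero set is $\mathcal M$, which is the same for all solutions $x^*$.

**Lemma 3.** *Assume $(C)$, and let $\Lambda\succ0$ and $p>0$. Then $F(\cdot,p,\Lambda)$ has a minimizer. For every minimizer $x^+$, every $U\in\mathbb S_+$ and every $\theta\in[0,1]$,*

$$e(\Lambda^+)\le e(U)+\langle G(x^+),U-\Lambda^+\rangle,\tag{16}$$

$$e(\Lambda^+)+ap\,\sigma^2\le e(\Lambda),\tag{17}$$

$$e(\Lambda^+)+\tfrac a2p\,\sigma^2\le(1-\theta)e(\Lambda)+K\theta^2p\,\rho(\Lambda)^2,\tag{18}$$

*where $0\cdot\infty=0$.*

*Proof.* Let $x^*$ solve (1). Suppose the closed convex set $\{x:F(x,p,\Lambda)\le f^*\}$ is unbounded. Then it contains a ray $x^*+sd$, $s\ge0$. For each vector $v$, the convex function $v^TG(x^*+sd)v$ is bounded above and hence nonincreasing. So the ray is feasible.

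The function $\langle G(x^*+sd),\Lambda\rangle$ is convex and nonpositive, so it is $\mathcal O(s)$. Lemma 2(d) now gives $f(x^*+sd)\le\mathcal O(\log s)$. By convexity $f$ is nonincreasing on the ray, which therefore consists of solutions. This contradicts $(C)$, and so a minimizer exists.

By (8) and convexity, $x^+$ minimizes $L(\cdot,\Lambda^+)$. Therefore

$$\psi(U)\le L(x^+,U)=\psi(\Lambda^+)+\langle G(x^+),U-\Lambda^+\rangle,$$

which is (16). Taking $U=\Lambda$ and using Lemma 2(b) gives (17). For (18), let $U^*\in\mathcal M$ attain $\rho(\Lambda)$, take $U=(1-\theta)\Lambda+\theta U^*$, and use Lemma 2(c). □

### 3.2. Complexity

In Theorems 1–3 the penalties may be any sequence with $0<p_k\le p_0$. This includes a constant sequence and the sequence produced by step 3. Write $e_k=e(\Lambda_k)$ and

$$R=\max\Big\{\|\Lambda_0\|,\ \frac{f(\bar x)-f^*+Kp_0\operatorname{dist}(\Lambda_0,\mathcal M)^2}{\mu}\Big\}.$$

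The primal error is

$$r_k=\big\|[G(x_k)]_+\big\|+|f(x_k)-f^*|/R.$$

**Theorem 1.** *Assume $(C)$. For every $\Lambda_0\succ0$, every $p_0>0$ and every $k\ge1$, we have $\|\Lambda_k\|\le R$ and*

$$e_k\le\frac{8KR^2}{\sum_{j<k}p_j^{-1}},\qquad r_{k+1}\le\frac{K'Rp_0}{\sqrt k},\qquad\min_{k<j\le2k}r_j\le\frac{K'Rp_0}{k},$$

*where $K'=(2+\kappa)\sqrt{8K/a}$ depends only on $\phi$. The sequence $x_k$ is bounded and all its cluster points solve (1). All cluster points of $\Lambda_k$ belong to $\mathcal M$.*

*Proof.* 1) By (17), and (18) with $\theta=1$, we have $e_k\le e_1\le Kp_0\operatorname{dist}(\Lambda_0,\mathcal M)^2$. Since $\psi(\Lambda)\le f(\bar x)-\mu\operatorname{tr}\Lambda$, all $\Lambda_k$ and all elements of $\mathcal M$ have norm at most $R$. Positive semidefinite matrices have nonnegative inner products, so $\rho(\Lambda_k)^2\le2R^2$.

2) We use the standard recursion for proximal methods. Let $s_k=\sum_{j<k}p_j^{-1}$, and apply (18) with

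$$\theta=1-\frac{s_k^2}{s_{k+1}^2}\le\frac{2}{p_ks_{k+1}}.$$

This gives $s_{k+1}^2e_{k+1}\le s_k^2e_k+8KR^2/p_k$. Summing from $k=0$ yields $s_k^2e_k\le8KR^2s_k$.

3) Put $G=G(x_{k+1})$, and take $B$ from Lemma 2(a) with $\nu=1$. Then $\|[G]_+\|\le\|G+B\|\le p_k\sigma_k$. For $U\in\mathcal M$ we have $L(x_{k+1},\Lambda_{k+1})\le f^*\le L(x_{k+1},U)$, and therefore

$$-Rp_k\sigma_k\le-\langle U,G\rangle\le f(x_{k+1})-f^*\le-\langle\Lambda_{k+1},G\rangle\le Rp_k\sigma_k+\kappa p_k\sigma_k^2.$$

As $\sigma_k\le R$, we obtain $r_{k+1}\le(2+\kappa)p_k\sigma_k$. With (17) this gives

$$r_{k+1}^2\le(2+\kappa)^2a^{-1}p_0\,(e_k-e_{k+1}).\tag{19}$$

Since $e_k\le8KR^2p_0/k$, it follows that $\sum_{j>k}r_j^2\le(K'Rp_0)^2/k$. Both primal bounds follow.

4) The convex function $\max\{f-f^*,\lambda_{\max}(G)\}$ has the solution set as its zero sublevel set. Hence all its sublevel sets are bounded. Since $r_k\to0$, the sequence $x_k$ is bounded and its cluster points are solutions. The last assertion follows from $e_k\to0$ and lower semicontinuity. □

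The next theorem needs neither uniqueness nor a second-order condition.

**Theorem 2.** *Assume $(C)$, and suppose $(H_3)$ holds at some solution. For every $\Lambda_0\succ0$ and $p_0>0$ there is $\beta>0$ with the following properties.*

1. *For $k\ge1$ we have $e_{k+1}\le q(p_k)e_k$, where $q(p)=\min_{0\le\theta\le1}(1-\theta+K\beta p\,\theta^2)$. Here $q(p_k)\le q(p_0)<1$ and $q(p)\le K\beta p$.*
2. *The sequences $r_k$ and $\operatorname{dist}(\Lambda_k,\mathcal M)$ tend to zero R-linearly.*
3. *If $p_k$ is chosen by step 3, the penalty is frozen.*

*Proof.* Let $\Lambda\in\mathbb S_+$ with $\|\Lambda\|\le R$, and put $g=L_x(x^*,\Lambda)$. Choose $\ell>0$, depending on $R$, which bounds $\|g\|$ and also $\|L_{xx}(x,\Lambda)\|$ for $\|x-x^*\|\le1$. Evaluating $L(\cdot,\Lambda)$ at $x^*-g/\ell$ gives

$$e(\Lambda)\ge\langle A,\Lambda\rangle+\frac{\|g\|^2}{2\ell}\ge\gamma\operatorname{tr}(Q\Lambda Q)+\frac{\|g\|^2}{2\ell}.\tag{20}$$

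We also have $\|Q\Lambda\|^2\le R\operatorname{tr}(Q\Lambda Q)$. So (12) yields quadratic growth of the dual gap (compare [8]): for some $\beta$,

$$\rho(\Lambda)^2\le\operatorname{dist}(\Lambda,\mathcal M)^2\le\beta\,e(\Lambda).\tag{21}$$

Item 1 now follows from (18), and item 2 from (19) and (21).

For item 3, let $U$ be the projection of $\Lambda_{k+1}$ onto $\mathcal M$. By (16), Lemma 2(a) and $\langle B,U\rangle\ge0$,

$$e_{k+1}\le p_k\sigma_k\sqrt{\beta e_{k+1}}+\kappa p_k\sigma_k^2.$$

Hence $e_{k+1}\le(\beta p_0+2\kappa)p_k\sigma_k^2$. At the next step, (18) with $\theta=1$ and (21) give $\sigma_{k+1}^2\le(2K\beta/a)\,e_{k+1}$. These two estimates imply (10). □

### 3.3. Quadratic convergence

Now let $f$ and $G$ be affine, and write $\mathcal A=G'(x)$. We introduce a decoupling condition at a solution $x^*$.

- $(H_4)$ If $H\in\mathbb S$, $\mathcal A^*H=0$ and $QHQ=0$, then $\mathcal A^*(PHP)=0$.

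It says that the off-diagonal block cannot compensate for a violation of the dual equations caused by the active block.

**Theorem 3.** *Let $f$ and $G$ be affine and assume $(C)$. Suppose $(H_3)$ and $(H_4)$ hold at some solution. There is a constant $C$, depending only on the program and on $\phi$, such that for every $\Lambda_0\succ0$ and every $p_0>0$,*

$$e_{k+1}\le C\,p_k\,e_k^2\qquad(k\ge1).$$

*Thus, for every fixed penalty, $e_k\to0$ Q-quadratically, while $r_k$ and $\operatorname{dist}(\Lambda_k,\mathcal M)$ tend to zero R-quadratically.*

*Proof.* On $\ker\mathcal A^*$, the linear map $H\mapsto\mathcal A^*(PHP)$ vanishes wherever $H\mapsto QHQ$ does. So there is $C_1$ with $\|\mathcal A^*(PHP)\|\le C_1\|QHQ\|$ on $\ker\mathcal A^*$.

Let $k\ge1$ and $U\in\mathcal M$. By (8), the matrix $H=\Lambda_k-U$ lies in $\ker\mathcal A^*$. Hence

$$\|L_x(x^*,P\Lambda_kP)\|=\|\mathcal A^*(PHP)\|\le C_1\|Q\Lambda_kQ\|.$$

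Lemma 1, $(H_3)$ and (20) now give

$$\rho(\Lambda_k)\le\|\Lambda_k-P\Lambda_kP\|_{\Lambda_k}+\operatorname{dist}(P\Lambda_kP,\mathcal M)\le(3+C_0C_1)\,e_k/\gamma.$$

Insert this into (18) with $\theta=1$. Theorem 1 ensures $e_k\to0$, and the remaining assertions follow from (19) and (21). □

Linear programs satisfy $(H_3)$ and $(H_4)$, so Theorem 3 contains a quadratic rate of the kind obtained in [24,1]. The following two cases are not polyhedral.

**Corollary 1.** *Consider either of these situations.*

*(a) $f$ and $G$ are affine, $(C)$ holds, $I\in\operatorname{range}\mathcal A$, and $\dim\ker G(x^*)=1$ at some solution.*

*(b) The variables are symmetric $r\times r$ matrices $X_1,\dots,X_m$, and (1) is*

$$\text{minimize }\sum_i\operatorname{tr}X_i\quad\text{subject to}\quad J-\operatorname{Diag}(X_1,\dots,X_m)\preceq0,$$

*where $J$ is a given symmetric matrix and $\mathbb S$ has a single block. The dual program*

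$$\max\{\langle J,\Lambda\rangle:\ \Lambda\succeq0,\ \Lambda_{ii}=I_r\ \text{for all }i\}$$

*has a strictly complementary solution of rank $r$.*

*Then $e_k\to0$, and $e_{k+1}\le16K\gamma^{-2}p_k\,e_k^2$ for all $k\ge1$.*

The dual in (b) is the semidefinite relaxation of orthogonal synchronization, and of max-cut when $r=1$. A solution of rank $r$ means that the relaxation is tight.

*Proof.* In case (a), choose any $U\in\mathcal M$. In case (b), let $U$ be the given solution. Then $U=mVV^T$, where $V$ has blocks $O_i/\sqrt m$ with $O_i$ orthogonal, and $P=VV^T$. The equation $G(x^*)V=0$ determines $x^*$, and a Slater point is obvious. So $(C)$ holds in (b) as well.

Put $H=\Lambda_k-U$ and $Y=PHP$. In both cases there is $D\in\operatorname{range}\mathcal A$ which commutes with $P$, satisfies $PDP=Y$, and has the same spectral norm as $Y$. In (a), take a multiple of $I$. In (b), write $Y=VY_0V^T$ and take $D=\operatorname{Diag}(O_iY_0O_i^T)$, for which $DV=VY_0$.

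Since $\mathcal A^*H=0$, we have

$$0=\langle D,H\rangle=\|Y\|^2+\langle D,Q\Lambda_kQ\rangle.$$

Hence $\|Y\|\le\operatorname{tr}(Q\Lambda_kQ)$. Lemma 1 and (20) give $\rho(\Lambda_k)\le4e_k/\gamma$. Now apply (18) with $\theta=1$, and Theorem 1. □

## 4. Convergence for nonconvex programs

We drop $(C)$ and fix a local minimum $x^*$ satisfying $(H_1)$–$(H_3)$.

### 4.1. First steps

The following error bound is a variant of the semi-isolated calmness results in [16]. We prove it because we need to allow inexact complementarity.

**Lemma 4.** *Assume $(H_1)$–$(H_3)$. There are $\delta,C_2>0$ with the following property. If $\|x-x^*\|\le\delta$, $W,B\in\mathbb S_+$ and*

$$\eta:=\|L_x(x,W)\|+\|G(x)+B\|+\langle B,W\rangle^{1/2}\le\delta,$$

*then $\|x-x^*\|+\operatorname{dist}(W,\mathcal M)\le C_2\eta$.*

*Proof.* 1) Put $h=x-x^*$. For small $\delta$, condition $(H_1)$ gives $B-G'(x)\bar d\succeq\mu_0I$ with a fixed $\mu_0>0$. Therefore

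$$\mu_0\operatorname{tr}W\le\langle B,W\rangle+f'(x)\bar d-L_x(x,W)\bar d.$$

So $W$ is uniformly bounded, and so is $B$. As $\|B^{1/2}W^{1/2}\|^2=\langle B,W\rangle$, we obtain

$$\|BW^{1/2}\|=\mathcal O(\eta),\qquad\|B-A\|=\mathcal O(\|h\|+\eta).\tag{22}$$

Thus $AW$, $QW=A^\dagger AW$ and $L_x(x^*,W)$ are all $\mathcal O(\|h\|+\eta)$. By (12), the same holds for $\operatorname{dist}(W,\mathcal M)$.

2) It remains to prove $\|h\|=\mathcal O(\eta)$ for small $\delta$. If this fails, there is a sequence of triples $(x,W,B)$ with $0\ne h\to0$ and $\eta=o(\|h\|)$. Let $U$ be the projection of $W$ onto $\mathcal M$, so that $W-U=\mathcal O(\|h\|)$. Along a subsequence, $U\to\bar U\in\mathcal M$ and $h/\|h\|\to d$. With $Z=G'(x^*)d$ we have

$$A-B=G'(x)h+o(\|h\|)=\|h\|\,(Z+o(1)).\tag{23}$$

Now expand $L_x(x,W)h=L_x(x,U)h+\langle W-U,G'(x)h\rangle$. The left side is $o(\|h\|^2)$. Using (23), $L_x(x^*,U)=0$, $\langle U,A\rangle=0$ and $\langle W,B\rangle=o(\|h\|^2)$, we find

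$$h^TL_{xx}(x^*,\bar U)h+\langle W,A\rangle+\langle U,B\rangle=o(\|h\|^2).\tag{24}$$

Both inner products are nonnegative, so both are $\mathcal O(\|h\|^2)$. Pairing (23) with $U$ then gives $\langle\bar U,Z\rangle=0$, that is, $f'(x^*)d=0$. From $PBP\succeq0$ and (23) we get $PZP\preceq0$. Hence $(H_2)$ applies to $d$.

3) Let $\Omega=\langle\bar U,ZA^\dagger Z\rangle$. By (22) and (23), $AW^{1/2}=\|h\|(Z\bar U^{1/2}+o(1))$. Since $A=AA^\dagger A$, this implies

$$\langle W,A\rangle=\|h\|^2(\Omega+o(1)).$$

Next put $Y=\|h\|A^\dagger Z\bar U^{1/2}$. As $AU^{1/2}=0$, equation (23) gives $BU^{1/2}=-\|h\|(Z\bar U^{1/2}+o(1))$. Therefore

$$0\le\operatorname{tr}\big[(U^{1/2}+Y)^TB(U^{1/2}+Y)\big]=\langle U,B\rangle-\|h\|^2(\Omega+o(1)).$$

Inserting both relations into (24) yields $d^TL_{xx}(x^*,\bar U)d+2\Omega\le0$. This contradicts $(H_2)$. □

Decrease $\delta$ so that $x^*$ is the only minimizer of (1) in the closed ball of radius $\delta$ around $x^*$. Let $\mathcal U$ be the open ball. In this section the subproblems may be solved inexactly: we accept any point $x^+$ with

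$$x^+\in\mathcal U,\qquad G(x^+)\prec p\Lambda,\qquad\|F_x(x^+,p,\Lambda)\|\le p\,\sigma(x^+,p,\Lambda).\tag{25}$$

**Lemma 5.** *Assume $(H_1)$–$(H_3)$. There is $C_3>0$, and for every $R>0$ there is $\bar p>0$, such that the following holds whenever $\Lambda\succ0$, $\|\Lambda\|\le R$ and $0<p\le\bar p$. The function $F(\cdot,p,\Lambda)$ has a local minimizer satisfying (25). Every point satisfying (25) obeys*

$$\|x^+-x^*\|+\operatorname{dist}(\Lambda^+,\mathcal M)\le C_3\sqrt p\,\sigma,\qquad\sigma\le C_3\,\rho(\Lambda).\tag{26}$$

*Proof.* 1) By compactness there is $\epsilon>0$ such that $f(x)\ge f^*+\epsilon$ whenever $x\in\partial\mathcal U$ and $G(x)\preceq\epsilon I$. If $pR\le\epsilon$, this applies to all points of $\partial\mathcal U$ where $F$ is finite. For small $p$, Lemma 2(d) gives $F\ge f-\epsilon/2$ on $\overline{\mathcal U}$, uniformly for $\|\Lambda\|\le R$. Thus $F>f^*$ on $\partial\mathcal U$, whereas $F(x^*,p,\Lambda)\le f^*$. The minimum over $\overline{\mathcal U}$ is therefore attained in $\mathcal U$, and there $F_x=0$.

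2) Let $x^+$ satisfy (25), and put $h=x^+-x^*$. We will choose $\nu\ge1$ below, and then require $4\nu^2\bar p\le\kappa$. Take $W=\Lambda^+$ and the matrix $B$ of Lemma 2(a). By (8), the residual in Lemma 4 satisfies

$$\eta\le\Big(2\sqrt\nu\,p+\sqrt{\kappa p/\nu}\Big)\sigma_{(\nu)}\le2\sqrt{\kappa p/\nu}\;\sigma_{(\nu)}\le2\sqrt{\kappa p}\,\sigma.\tag{27}$$

Since $\sigma\le R$, we have $\eta\le\delta$ for small $\bar p$. Lemma 4 gives the first estimate in (26). It also shows $\operatorname{dist}(\Lambda^+,\mathcal M)\le C_2\delta$, so $\Lambda^+$ is bounded independently of $R$, $p$ and $\nu$.

3) Let $U\in\mathcal M$ attain $\rho(\Lambda)$. Expand $L(\cdot,\Lambda^+)$ at $x^+$ and $L(\cdot,U)$ at $x^*$. As $L(x^*,\Lambda^+)\le f^*$, we get

$$L(x^+,\Lambda^+)\le f^*+\eta\|h\|+\mathcal O(\|h\|^2),\qquad L(x^+,U)\ge f^*-\mathcal O(\|h\|^2).$$

Subtracting and using $\|h\|\le C_2\eta$ gives $\langle G(x^+),\Lambda^+-U\rangle\le C_4\eta^2$, where $C_4$ is independent of $R$, $p$ and $\nu$. Lemma 2(c) and (27) now imply

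$$\tfrac a2\,p\,\sigma_{(\nu)}^2\le K\nu p\,\rho(\Lambda)^2+\frac{4\kappa C_4}{\nu}\,p\,\sigma_{(\nu)}^2.$$

Choose $\nu=\max\{1,16\kappa C_4/a\}$. The last term is then absorbed on the left, and

$$\sigma^2\le\sigma_{(\nu)}^2\le(4K\nu/a)\,\rho(\Lambda)^2.\qquad\square$$

### 4.2. Freezing the penalty

**Theorem 4.** *Let $x^*$ be a local minimum of (1) satisfying $(H_1)$–$(H_3)$. There are a neighborhood $\mathcal U$ of $x^*$ and a constant $C$, and for every $R_0>0$ there is $\bar p>0$, with the following properties. Start the algorithm with any $\Lambda_0\succ0$ of norm at most $R_0$ and any $0<p_0\le\bar p$, and let step 2 return any point satisfying (25). Then:*

1. *Such a point exists at every step, and it may be chosen as a local minimizer.*
2. *For every $k$,*
$$\|x_{k+1}-x^*\|+\operatorname{dist}(\Lambda_{k+1},\mathcal M)\le C\sqrt{p_k}\,\operatorname{dist}(\Lambda_k,\mathcal M)\le\tfrac12\operatorname{dist}(\Lambda_k,\mathcal M).$$
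*Hence $x_k\to x^*$ R-linearly and $\operatorname{dist}(\Lambda_k,\mathcal M)\to0$ Q-linearly.*
3. *The penalty is frozen.*

*Proof.* Put $C=C_3^2$ and $R=R_0+2\max_{U\in\mathcal M}\|U\|$. Take $\bar p$ from Lemma 5, and decrease it so that $C\sqrt{\bar p}\le1/2$.

Every $\Lambda$ with $\operatorname{dist}(\Lambda,\mathcal M)\le\operatorname{dist}(\Lambda_0,\mathcal M)$ has norm at most $R$. Since $\rho(\Lambda)\le\operatorname{dist}(\Lambda,\mathcal M)$, items 1 and 2 follow from Lemma 5 by induction. Applying (26) at two consecutive steps gives

$$\sigma_{k+1}\le C_3\operatorname{dist}(\Lambda_{k+1},\mathcal M)\le C\sqrt{p_k}\,\sigma_k,$$

which is (10). □

**Remark.** The hypotheses cover second-order sufficiency together with the strict Robinson condition, which is the setting of [13] for the classical method. The results [25,12] need no constraint qualification, but they start near a multiplier.

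When $\mathcal M$ is not a singleton, our theorems control the distance to $\mathcal M$. We do not claim that $\Lambda_k$ then has a single limit. The same applies to $x_k$ in Section 3 when the solution is not unique.

### 4.3. Conditioning

The purpose of freezing $p$ is to keep the subproblems well conditioned. Since $\Lambda_k$ usually approaches a singular matrix, the shift $p\Lambda_k$ might seem to defeat this purpose. For the reciprocal barrier and a strictly complementary limit, it does not.

**Proposition 1.** *Let $\phi(t)=t/(1-t)$. Suppose $p_k=p$ for large $k$, and $(x_k,\Lambda_k)\to(x^*,U)$ with $U\in\mathcal M$ strictly complementary. Then:*

1. *For large $k$, the point $x_k$ lies in the domain of $F(\cdot,p,\Lambda_k)$.*
2. *The Hessians $F_{xx}(x_{k+1},p,\Lambda_k)$ converge to the quadratic form*
$$d\mapsto d^TL_{xx}(x^*,U)d+2\big\langle U,Z(pU+A)^{-1}Z\big\rangle,\qquad Z=G'(x^*)d.\tag{28}$$
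*Under $(H_2)$, this form is positive definite for all sufficiently small $p$.*
3. *The eigenvalues of $\Lambda_k$ which tend to zero do so Q-cubically.*

*Proof.* We have $pU-G(x^*)=pU+A\succ0$. So the expressions (9) have no singularity near $(x^*,U)$, which gives item 1. Differentiating (9) twice, with $Z=G'(x)d$, yields

$$d^TF_{xx}d=d^TL_{xx}(x,\Lambda^+)d+2\big\langle\Lambda^+,Z(p\Lambda-G(x))^{-1}Z\big\rangle.$$

Passing to the limit gives (28).

Now $(pU+A)^{-1}=p^{-1}U^\dagger+A^\dagger$. Thus (28) is the form in $(H_2)$ plus $2p^{-1}\langle U,ZU^\dagger Z\rangle$. The added term is nonnegative. It vanishes only if $PZP=0$, and then $f'(x^*)d=-\langle U,Z\rangle=0$, so $(H_2)$ applies to $d$. Compactness of the unit sphere gives positive definiteness for small $p$.

Finally, (9) and the minimax principle give $\lambda_i(\Lambda_{k+1})=\mathcal O(\lambda_i(\Lambda_k)^3)$ for the ordered eigenvalues. □

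**Remark.** In Corollary 1(b), the solution and the multiplier are unique, and $ZU\ne0$ for $d\neq0$. So (28) is positive definite for every $p$. With the reciprocal barrier and a fixed penalty, quadratic convergence is therefore obtained while the condition numbers of these Hessians stay bounded.

Without strict complementarity we make no claim about conditioning. Away from a strictly complementary pair, $x_k$ may also lie outside the next domain, in which case the inner solver needs another starting point.

## 5. Examples

We write $E_{ij}$ for the matrix units. The penalty $p$ is fixed in all three examples.

**Example 1: quadratic versus linear.** Consider

$$\text{minimize }x\quad\text{subject to}\quad-E_{22}-xI\preceq0,$$

with a single block of size two. The solution is $x^*=0$, and $\mathcal M=\{E_{11}\}$. After one step, each of the three methods has $\operatorname{tr}\Lambda=1$ and $e(\Lambda)=\Lambda_{22}$. For the new method, Corollary 1(a) gives

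$$e_{k+1}\le16Kp\,e_k^2.$$

For model (3) with the reciprocal barrier, the diagonal entries of $\Lambda$ are multiplied by $p^2/(p+x^+)^2$ and $p^2/(p+1+x^+)^2$. The trace is preserved, so $x^+\le0$. Hence

$$e_{k+1}\ge\Big(\frac p{1+p}\Big)^2e_k.$$

For the classical method, start near $E_{11}$ with $\Lambda_{12}\ne0$. The eigenvalues of $\Lambda-E_{22}/p$ differ by more than one. So $\Lambda^+$ is the projector onto the leading eigenvector $(\cos\vartheta^+,\sin\vartheta^+)$ of this matrix, and $\vartheta^+\neq0$. From then on,

$$\tan2\vartheta^+=\frac{\sin2\vartheta}{\cos2\vartheta+1/p}.$$

Since $e=\sin^2\vartheta$, we get $e_{k+1}/e_k\to(p/(1+p))^2$. Thus neither (2) nor (3) is superlinear.

**Example 2: linear versus sublinear.** With a single block of size three, consider

$$\text{minimize }x_1\quad\text{subject to}\quad-E_{33}-x_1I+x_2(E_{22}-E_{13}-E_{31})\preceq0.$$

The unique solution is $x^*=0$, and $(C)$ holds. The dual constraints are $\operatorname{tr}\Lambda=1$ and $\Lambda_{22}=2\Lambda_{13}$, and on this set $e(\Lambda)=\Lambda_{33}$. So $\mathcal M=\{E_{11}\}$, and strict complementarity fails.

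For dual feasible $\Lambda$ we have $\Lambda_{13}^2\le e\le1$, and hence $\Lambda_{22}+\Lambda_{33}\le3\sqrt e$. Lemma 1 with the projector $E_{11}$ gives $\rho(\Lambda)\le12\sqrt e$. By (18), the dual gap of the new method converges Q-linearly for every $p$ and every $\Lambda_0\succ0$.

For the classical method put $B=p(\Lambda^+-\Lambda)-G(x^+)$. By (2), $B\succeq0$ and $B\Lambda^+=0$. The multiplier update is a proximal step, so $\|\Lambda_k-E_{11}\|$ decreases to zero [20]. As $\Lambda\to E_{11}$ we therefore have $\Lambda^+\to E_{11}$, and

$$G(x^+)\preceq p(\Lambda^+-\Lambda)\to0,\qquad x_1^+=-\Lambda_{33}^+-p\langle\Lambda^+,\Lambda^+-\Lambda\rangle\to0.$$

As in part 4) of the proof of Theorem 1, this forces $x^+\to0$. Hence $B\to E_{33}$.

Write $y=\Lambda_{12}$ and $z=\Lambda_{23}$. The entries $(2,1)$ and $(3,2)$ of $B\Lambda^+=0$ read

$$\begin{aligned}p(y^+-y)\Lambda_{11}^++B_{22}\,y^++p(z^+-z)\Lambda_{13}^+&=0,\\ B_{13}\,y^++p(z^+-z)\Lambda_{22}^++B_{33}\,z^+&=0.\end{aligned}$$

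So $y^+-y$ and $z^+$ are both $o(|y^+|+|z^+|+|z|)$ as $\Lambda\to E_{11}$. If $|z|<|y|$, it follows that $y^+=(1+o(1))y$ and $z^+=o(y)$.

For every start sufficiently near $E_{11}$ with $|z|<|y|$, this inequality therefore persists, and $y_{k+1}/y_k\to1$. Dual feasibility gives

$$e\ge\Lambda_{13}^2=\Lambda_{22}^2/4\ge y^4/4.$$

Consequently $e_k^{1/k}\to1$, and the classical method is not even R-linear.

**Example 3: the factor $\sqrt p$.** Minimize $x^2/2$ subject to $x\le0$, using the logarithmic barrier. Conditions $(H_1)$–$(H_3)$ hold with $\mathcal M=\{0\}$. Stationarity gives $x^+=-\lambda^+$, so the ratio $q=\lambda^+/\lambda$ of the new method solves

$$q^2+pq=p.$$

Thus $q\sim\sqrt p$ as $p\to0$, and the exponent in Theorem 4 cannot be improved for our class of barriers. For model (3) the update is $\lambda^+=\lambda\,\phi'(-\lambda^+/p)$. Its ratio tends to one, so convergence is sublinear for every fixed $p$.
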